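\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{example}[thm]{Example}

\newcommand{\EX}{\mathbb{E}}
\newcommand{\PR}{\mathbb{P}}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\bS}{\mathbf{S}}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\Var}{Var}

\title{A Short Proof of the Variance Bound for Schatten $p$-Norm Estimation
with Gaussian Sketches}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Kong--Valiant estimator recovers an even Schatten norm from one random sketch
by averaging over increasing cycles. Horesh, Kalantzis, Lu and Nowicki bounded its
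variance for Gaussian sketches by solving two coupled recursions for the joint
moments of pairs of cycles. We give a short proof that computes no such moment. It
centers the rank-one sample matrices and uses orthogonality. The original
inequality lacks a term of order $1/n$ and is false when the sketch size $n$ is
large. We prove a corrected inequality for all $n$, and we obtain the original one,
with the same constants, whenever $n$ does not exceed the dimension. A separate
short argument gives the exact variance.
\end{abstract}

\section{Introduction}

Let $B$ be a real matrix with $d$ columns, let $\bS=B^\top B$, and write
$s_k=\tr(\bS^k)$. For an integer $p\ge2$, the Schatten $2p$-norm of $B$ is
$\|B\|_{2p}=s_p^{1/(2p)}$. Given $n\ge p$ independent vectors
$X_1,\dots,X_n\sim N(0,I_d)$, Kong and Valiant~\cite{KV}, building on Li, Nguyen
and Woodruff~\cite{LNW}, estimate $s_p$ without bias by
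\[
V=\binom np^{-1}\sum_{1\le\sigma_1<\dots<\sigma_p\le n}\
\prod_{i=1}^pX_{\sigma_i}^\top\bS X_{\sigma_{i+1}},
\qquad \sigma_{p+1}:=\sigma_1 .
\]
For Gaussian vectors, Proposition~4 of~\cite{KV} bounds $\Var V/s_p^2$ by
$2^{12p}p^{6p}3^p\max(d^{p-2}/n^p,\,d^{1/2-1/p}/n)$. The main result of Horesh,
Kalantzis, Lu and Nowicki~\cite[Theorem~5.2]{HKLN} is the improvement\footnote{Our
references to~\cite{HKLN} are to the arXiv text of October 2024. We have not
compared it with the journal text.}
\begin{equation}\label{eq:orig}
\Var V\le(B_1+B_2+B_3+B_4)\,s_p^2,
\end{equation}
where
\begin{align*}
B_1&=\prod_{k=0}^{p-1}\frac{n-k-p}{n-k}-1,&
B_2&=\frac{p^2\,((n-p)!)^2}{n!\,(n-2p+1)!},\\
B_3&=\frac{2}{3d^2}\left[\Big(1+\frac{3pd}{n}\Big)^p-\frac{3p^2d}{n}-1\right],&
B_4&=\frac{d-1}{3d^2}\Big(\frac{12pd}{n}\Big)^{p/2},
\end{align*}
except that $B_1=B_2=0$ when $n<2p$.

Inequality~\eqref{eq:orig} cannot be proved for all parameters. If $d=1$, $\bS=1$
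and $p=n=2$, then $V=X_1^2X_2^2$ has variance $8$, while the right side is $6$. In
fact~\eqref{eq:orig} fails for every $p$ and $d$ once $n$ is large. Our main
result, Theorem~\ref{thm:bound}, repairs it by changing only the last term: for all
$n\ge p\ge2$ and $d\ge1$,
\begin{equation}\label{eq:main}
\Var V\le(B_1+B_2+B_3+B_4^*)\,s_p^2,
\qquad B_4^*=\min\{p-1,5\}\,\frac{2p^2}{n}.
\end{equation}
As $n\to\infty$, the term $B_4^*$ is within a factor of five of the best possible.
For $p\ge3$ and $n\le d$ it is at most $B_4$. Corollary~\ref{cor:orig} accordingly
gives~\eqref{eq:orig} unchanged for all $2\le p\le n\le d$, a range that contains
every sketch that reduces the dimension.

The proof substitutes $X_iX_i^\top=I_d+Z_i$, which splits $V$ into orthogonal
pieces. Section~\ref{sec:trace} bounds the traces that occur in these pieces, and
Section~\ref{sec:orth} adds them up. H\"older's inequality and one scalar estimate
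then give~\eqref{eq:main}. This replaces the four-case reduction, the two recursions
and the algebra of words used in~\cite{HKLN}. The exact variance, from which the
bound is deduced there, is not needed. We derive it independently in
Theorem~\ref{thm:exact}, which corrects the representation
in~\cite[Theorem~5.1]{HKLN}.

The other closely related work is that of Chu and Cortinovis~\cite{CC}. They enumerate
index patterns on the arcs of two overlapping cycles, and obtain a bound in terms
of several Schatten norms as well as the expansion
$\Var V=2p^2s_{2p}/n+O(n^{-2})$. That expansion is already incompatible
with~\eqref{eq:orig} for large $n$. The orthogonal decomposition we use is the
classical one of Hoeffding~\cite{H} and Efron and Stein~\cite{ES}. Song~\cite{Song}
and Bakshi, Singh and Tan~\cite{BST} have applied it to fully symmetrized estimators
of moments of quantum states, and they too control the components through Frobenius
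norms. The kernel of $V$ is not symmetric in general, which we handle by the
Cauchy--Schwarz inequality. The use of H\"older's inequality, with the distinction
between exponents below and above $p$, is taken from~\cite{HKLN}.

\section{Preliminaries and Notations}

Write $[n]=\{1,\dots,n\}$. We identify an increasing cycle
$\sigma=(\sigma_1<\dots<\sigma_p)$ with a $p$-element subset of $[n]$. The symbol
$\EX_\sigma$ denotes the uniform average over these subsets, and $\EX$ denotes
expectation over the Gaussian vectors. By cyclicity of the trace,
\begin{equation}\label{eq:h}
V=\EX_\sigma h_\sigma,\qquad
h_\sigma=\tr\big(X_{\sigma_1}X_{\sigma_1}^\top\bS\cdots
X_{\sigma_p}X_{\sigma_p}^\top\bS\big).
\end{equation}
A uniform $\sigma$ contains a given set of $r\le p$ indices with probability
\[
\pi_r=\prod_{i=0}^{r-1}\frac{p-i}{n-i}\le\Big(\frac pn\Big)^r .
\]

\begin{defn}
Regard $[p]$ as a circle. The \emph{gaps} of a nonempty set
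$T=\{t_1<\dots<t_r\}\subseteq[p]$ are $k_i=t_{i+1}-t_i$ for $1\le i\le r$, where
$t_{r+1}=t_1+p$. They are positive and sum to $p$. The \emph{weight} of $T$ is
\[
w(T)=s_{2k_1}\cdots s_{2k_r}.
\]
For nonempty $R\subseteq\sigma$, we write $k_i(\sigma,R)$ for the gaps of the set of
positions $\{t:\sigma_t\in R\}$.
\end{defn}

\begin{example}
In $\sigma=(2,3,5,8,9)$, the set $R=\{3,8\}$ occupies the positions $T=\{2,4\}$.
The gaps are $2$ and $3$, and $w(T)=s_4s_6$.
\end{example}

For $x\sim N(0,I_d)$ we use the standard fourth moment identity
\begin{equation}\label{eq:four}
\EX[x_ax_bx_{a'}x_{b'}]
=\delta_{ab}\delta_{a'b'}+\delta_{aa'}\delta_{bb'}+\delta_{ab'}\delta_{ba'} .
\end{equation}
Thus the independent matrices $Z_i=X_iX_i^\top-I_d$ have mean zero and satisfy
\begin{equation}\label{eq:cov}
\EX[(Z_i)_{ab}(Z_i)_{a'b'}]=\delta_{aa'}\delta_{bb'}+\delta_{ab'}\delta_{ba'} .
\end{equation}

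\section{Centered Trace Lemma}\label{sec:trace}

\begin{lem}\label{lem:trace}
For fixed real $d\times d$ matrices $A_1,\dots,A_r$,
\[
\EX\big[\tr(Z_1A_1\cdots Z_rA_r)^2\big]\le2^r\prod_{i=1}^r\|A_i\|_F^2 .
\]
\end{lem}

\begin{proof}
View $Z_i$ as a vector in $\Real^{d^2}$. By~\eqref{eq:cov}, its second moment matrix
$C$ is the identity plus a permutation matrix, so $C$ has operator norm at most $2$.
By independence, $Z_1\otimes\dots\otimes Z_r$ has second moment matrix
$C^{\otimes r}$, of norm at most $2^r$. With $a_{r+1}=a_1$,
\[
\tr(Z_1A_1\cdots Z_rA_r)
=\sum_{a,b\in[d]^r}\ \prod_{i=1}^r(Z_i)_{a_ib_i}\prod_{i=1}^r(A_i)_{b_ia_{i+1}} .
\]
This is the inner product of $Z_1\otimes\dots\otimes Z_r$ with a fixed vector whose
entries are those of $A_1\otimes\dots\otimes A_r$ in a different order. The squared
length of that vector is $\prod_i\|A_i\|_F^2$.
\end{proof}

\section{Orthogonal Structure of the Estimator}\label{sec:orth}

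\begin{lem}\label{lem:orth}
We have $\EX V=s_p$ and
\[
\frac{2p^2}{n}\,s_{2p}\ \le\ \Var V\ \le
\sum_{\emptyset\ne T\subseteq[p]}2^{|T|}\pi_{|T|}\,w(T).
\]
\end{lem}

\begin{proof}
Substitute $X_iX_i^\top=I_d+Z_i$ in~\eqref{eq:h} and expand. This gives
$h_\sigma=s_p+\sum_{\emptyset\ne R\subseteq\sigma}H_{\sigma,R}$, where for
$R=\{i_1<\dots<i_r\}$,
\[
H_{\sigma,R}=\tr\big(Z_{i_1}\bS^{k_1(\sigma,R)}\cdots
Z_{i_r}\bS^{k_r(\sigma,R)}\big).
\]
Set $H_{\sigma,R}=0$ if $R\not\subseteq\sigma$, and let $V_R=\EX_\sigma H_{\sigma,R}$.
Then $V=s_p+\sum_RV_R$, the sum being over $R\subseteq[n]$ with $1\le|R|\le p$.

Each $V_R$ is linear in $Z_i$ for every $i\in R$ and does not involve the other
$Z_i$. Hence $\EX V_R=0$. For $R\ne R'$, integrating first over an index that lies
in just one of the two sets gives $\EX[V_RV_{R'}]=0$. Moreover, $H_{\sigma,R}$
vanishes outside a fraction $\pi_{|R|}$ of the cycles, so
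$V_R^2\le\pi_{|R|}\EX_\sigma H_{\sigma,R}^2$ by Cauchy--Schwarz. Therefore
\[
\Var V=\sum_R\EX V_R^2
\le\EX_\sigma\sum_{\emptyset\ne R\subseteq\sigma}\pi_{|R|}\,\EX H_{\sigma,R}^2 .
\]
Since $\|\bS^k\|_F^2=s_{2k}$, Lemma~\ref{lem:trace} gives
$\EX H_{\sigma,R}^2\le2^{|T|}w(T)$, where $T$ is the set of positions of $R$ in
$\sigma$. This proves the upper bound. For the lower bound, keep only the $n$ terms
$V_{\{i\}}=\frac pn\tr(Z_i\bS^p)$. By~\eqref{eq:cov}, each has second moment
$2(p/n)^2s_{2p}$.
\end{proof}

\section{Main Results}

\subsection{Calculation of the Variance}

This subsection is not used in the proof of the bound.

\begin{thm}[Exact variance]\label{thm:exact}
For increasing cycles $\sigma,\tau$ with $\gamma=\sigma\cap\tau$ of size $q\ge1$,
put $k_i=k_i(\sigma,\gamma)$, $m_i=k_i(\tau,\gamma)$ and
$\Delta_L=\sum_{i\in L}(k_i-m_i)$. Then
\begin{equation}\label{eq:exact}
\EX[h_\sigma h_\tau]=2^{q-1}s_{2p}
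+\sum_{L\subseteq[q-1]}s_{p-\Delta_L}\,s_{p+\Delta_L}
+\sum_{\emptyset\ne J\subseteq\gamma}2^{q-|J|}
\prod_{i=1}^{|J|}s_{k_i(\sigma,J)+k_i(\tau,J)},
\end{equation}
and
$\Var V=\binom np^{-2}\sum_{\sigma\cap\tau\ne\emptyset}
\big(\EX[h_\sigma h_\tau]-s_p^2\big)$.
\end{thm}

\begin{proof}
Disjoint cycles give independent variables, so only~\eqref{eq:exact} needs proof.
By rotation invariance, take $\bS=\operatorname{diag}(\lambda_1,\dots,\lambda_d)$.
Integrating over an index $i$ that lies in just one of the cycles replaces
$X_iX_i^\top$ by $I_d$. Write the two remaining traces in coordinates and
apply~\eqref{eq:four} at each common index. With $(a_0,b_0)=(a_q,b_q)$,
\[
\EX[h_\sigma h_\tau]=\sum_{a,b\in[d]^q}\prod_{i=1}^q
\lambda_{a_i}^{k_i}\lambda_{b_i}^{m_i}
\big(\underbrace{\delta_{a_{i-1}a_i}\delta_{b_{i-1}b_i}}_{\text{keep}}
+\underbrace{\delta_{a_{i-1}b_i}\delta_{b_{i-1}a_i}}_{\text{swap}}
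+\underbrace{\delta_{a_{i-1}b_{i-1}}\delta_{a_ib_i}}_{\text{cut}}\big).
\]
Expand the product by choosing keep, swap or cut at each element of $\gamma$. Let
$J\subseteq\gamma$ be the set of cuts.

Suppose $J\ne\emptyset$. A cut at step $i$ forces $a_i=b_i$, and both keep and swap
carry this common value unchanged to the next cut. So each arc between consecutive
cuts has one free index, whose exponent is the sum of the corresponding gaps of $J$
in $\sigma$ and in $\tau$. There are $2^{q-|J|}$ choices outside $J$, which gives the
last sum in~\eqref{eq:exact}.

Suppose $J=\emptyset$. Then $(a_0,b_0)$ determines all the indices. Each of the
$2^{q-1}$ choices with an odd number of swaps forces $a_0=b_0$ and contributes
$s_{2p}$. The choices with an even number of swaps correspond bijectively to the sets
$L\subseteq[q-1]$, where $i\in L$ when the first $i$ steps contain an odd number of
swaps. For such a choice $a_0$ and $b_0$ are free, with exponents $p-\Delta_L$ and
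$p+\Delta_L$.
\end{proof}

For $p=n=2$ this gives $\Var V=2s_2^2+6s_4$, in agreement
with~\cite[Example~2]{HKLN}. The formula in~\cite[Theorem~5.1]{HKLN} gives $2s_4$
in this case, so it also needed correction.

\subsection{Bounds on the Variance}

The case $\bS=0$ is trivial, so by homogeneity we assume $s_p=1$. The eigenvalues of
$\bS$ then lie in $[0,1]$. This fact and H\"older's inequality give, respectively,
\begin{equation}\label{eq:holder}
s_{2k}\le1\quad(k\ge p/2),\qquad s_{2k}\le d^{1-2k/p}\quad(1\le k\le p/2).
\end{equation}
In particular $w(T)\le d^{(1-2/p)|T|}$, and Lemma~\ref{lem:orth} at once yields
$\Var V\le(1+2pd^{1-2/p}/n)^p-1$. To reach the constants in~\eqref{eq:main}, we
keep track of the longest gap.

\begin{thm}\label{thm:bound}
For all $n\ge p\ge2$, $d\ge1$ and $\bS=B^\top B$,
\[
\Var V\le\Big(B_1+B_2+B_3+\min\{p-1,5\}\,\frac{2p^2}{n}\Big)s_p^2 .
\]
\end{thm}

\begin{proof}
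Put $u=2pd/n$, so that $2^r\pi_r\le(u/d)^r$. In Lemma~\ref{lem:orth}, the singletons
contribute at most $pu/d=2p^2/n$. Let $|T|=r\ge2$. The gaps sum to $p$, so at most
one of them exceeds $p/2$, and~\eqref{eq:holder} gives
\[
w(T)\le
\begin{cases}
d^{r-2}&\text{if no gap exceeds }p/2,\\
d^{r-2}\,d^{1-2j/p}&\text{if one gap equals }p-j,\text{ where }1\le j<p/2.
\end{cases}
\]
A set of the second kind consists of the two ends of an arc $t,t+1,\dots,t+j$ of the
circle, together with any subset of its $j-1$ interior points. For fixed $j$, the sum
of $u^{|T|}$ over these sets is thus $pu^2(1+u)^{j-1}$. Hence
\begin{align}
\Var V&\le\frac{2p^2}{n}+\frac1{d^2}\sum_{r\ge2}\binom pru^r
+\frac1{d^2}\sum_{1\le j<p/2}pu^2(1+u)^{j-1}\big(d^{1-2j/p}-1\big)\notag\\
&\le B_4^*+\frac1{d^2}\bigg[\binom p2u^2+\frac94\sum_{r\ge3}\binom pru^r\bigg],
\label{eq:poly}
\end{align}
where the second line uses the scalar Lemma~\ref{lem:scalar} below.

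It remains to compare coefficients. The binomial theorem gives
\[
B_3=\frac1{d^2}\sum_{r\ge2}\Big(\frac32\Big)^{r-1}\binom pru^r .
\]
Let $Q=|\sigma\cap[p]|$ for a uniform $\sigma$. When $n\ge2p$ we have
$B_1=\PR(Q=0)-1$ and $B_2=\PR(Q=1)$, so $B_1+B_2=-\PR(Q\ge2)$. By a union bound,
\begin{equation}\label{eq:B12}
0\ge B_1+B_2\ge-\binom p2\pi_2\ge-\frac1{4d^2}\binom p2u^2,
\end{equation}
and this holds trivially when $n<2p$. Since $\frac32-\frac14\ge1$, and
$(\frac32)^{r-1}\ge\frac94$ for $r\ge3$, the last term of~\eqref{eq:poly} is at most
$B_1+B_2+B_3$.
\end{proof}

\begin{lem}\label{lem:scalar}
For an integer $p\ge2$ and real numbers $d,u>0$,
\[
\sum_{1\le j<p/2}pu^2(1+u)^{j-1}\big(d^{1-2j/p}-1\big)
\le\min\{p-2,4\}\,pud+\frac54\sum_{r\ge3}\binom pru^r .
\]
\end{lem}

\begin{proof}
Put $y=1+u$ and $\alpha=2j/p$. The weighted arithmetic--geometric mean inequality,
followed by $z^{5/8}\le1+\frac58(z-1)$, gives
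\[
d^{1-\alpha}=\big(dy^{-5j/4}\big)^{1-\alpha}\big(y^{5(p-2j)/8}\big)^{\alpha}
\le dy^{-5j/4}+1+\frac{5j}{4p}\big(y^{p-2j}-1\big).
\]
As $y^{j-1}\ge1$, the $j$-th summand is therefore at most
\[
pud\cdot uy^{-1-j/4}+\frac54\,ju^2\big(y^{p-j-1}-1\big).
\]
There are at most $p-2$ numbers $uy^{-1-j/4}$, each at most $1$. Their sum is also
at most the full geometric series, which equals
$y^{-1/4}+y^{-1/2}+y^{-3/4}+y^{-1}\le4$. This gives the first term of the bound.

For the second, sort the subsets of $[p]$ with at least three elements by their
second smallest element $j+1$. This shows that
\[
\sum_{j=1}^{p-1}ju^2\big(y^{p-j-1}-1\big)=\sum_{r\ge3}\binom pru^r,
\]
and every summand on the left is nonnegative.
\end{proof}

We finish by returning to the inequality as stated in~\cite{HKLN}.

\begin{cor}\label{cor:orig}
Inequality~\eqref{eq:orig} holds whenever $2\le p\le n\le d$, and also whenever
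$p\ge3$ and $p\le n\le pd/3$. For any fixed $p\ge2$, $d\ge1$ and $\bS$ of rank one,
it fails for all sufficiently large $n$.
\end{cor}

\begin{proof}
Let $p\ge3$ and $p\le n\le pd/3$, which covers $n\le d$. Then $d\ge3$ and
\[
B_4=\frac{4p}{n}\Big(1-\frac1d\Big)\Big(\frac{12pd}{n}\Big)^{p/2-1}
\ge\frac{2p}{n}\,6^{p-2}\ge\frac{2p}{n}\,p(p-1)\ge B_4^*,
\]
so Theorem~\ref{thm:bound} implies~\eqref{eq:orig}.

Let $p=2$ and $n\le d$. Lemma~\ref{lem:orth} gives $\Var V\le\frac8n+\frac8{n(n-1)}$,
while
\[
B_3+B_4=\frac{24}{n^2}+\frac8n-\frac8{dn}\ge\frac8n+\frac{16}{n^2}.
\]
If $n\in\{2,3\}$, then $B_1+B_2=0$ and $\frac{16}{n^2}\ge\frac8{n(n-1)}$. If $n\ge4$,
then $B_1+B_2=-\frac2{n(n-1)}$ and $\frac{16}{n^2}\ge\frac{10}{n(n-1)}$. In both
cases~\eqref{eq:orig} follows.

Finally, let $\bS$ have rank one. Then $s_{2p}=1$, so $n\Var V\ge2p^2$ by
Lemma~\ref{lem:orth}. As $n\to\infty$ we have $B_1+B_2+B_3=O(n^{-2})$, by
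\eqref{eq:B12} and the expansion of $B_3$. Also, $nB_4$ tends to $0$ if $p\ge3$ and to
$8(1-1/d)<2p^2$ if $p=2$. Thus~\eqref{eq:orig} fails for large $n$.
\end{proof}

The last paragraph also shows that any valid replacement for $B_4$ must be at least
$2p^2/n-O(n^{-2})$ for fixed $p$ and $d$, whereas $B_4^*\le10p^2/n$.

\end{document}
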